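\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
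\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Hidden heterophily: telling a generalised random dot product graph from a mixed membership block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every mixed membership stochastic block model is a generalised random dot product graph. This paper asks the converse question, in statistical form: how many communities does a block model need before no test can tell it from a given sparse generalised random dot product graph? The answer depends on the signature $(p,q)$. If $p=1$, then $O(\log n)$ communities always suffice on $n$ nodes. For every other signature of dimension $d\geq3$, a power of the average degree $\Delta$ can be necessary. The logarithmic models rely on \emph{hidden heterophily}, meaning negative eigenvalues of the block matrix which do not appear in the graph. Without it, the worst-case number of communities is $\Delta^{(d-1)/2}$ in every signature, up to logarithmic factors, when $\Delta$ is at most a small power of $n$. Hidden heterophily can help even if the graph is entirely homophilic. For a random dot product graph on the circle, in the same regime, the least number of communities is $\Delta^{1/(2\lfloor h/2\rfloor+2)}$, up to logarithmic factors, if $h$ negative eigenvalues are allowed, and of order $\log\Delta$ if there is no restriction.
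\end{abstract}

\section{Introduction}
A network can be described through its communities or through its geometry. Under the mixed membership stochastic block model \citep{airoldi}, each node divides its membership between $K$ communities, which connect according to a block matrix $\bB$. Under the generalised random dot product graph (GRDPG) of \citet{rctp}, each node has a position in $\R^d$, and edge probabilities are inner products of signature $(p,q)$. Those authors show that the first model is a special case of the second. They also argue, from the spectral embedding of a computer network, that the second can describe structure which the first would not predict.

It is natural to ask whether the difference can be detected. Given a GRDPG, how many communities does a block model need in order to produce a graph with nearly the same distribution? One might expect a large number whenever the latent positions lie on a curved set, since a polytope needs many vertices to follow such a set.

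An example shows what this reasoning misses. Give each node a uniformly random angle, and let the edge probability be proportional to $1+\cos(\theta-\phi)$. This is an ordinary random dot product graph in three dimensions. For an integer $S\geq1$, let $\theta^\circ$ be the distance from $\theta$ to the nearest multiple of $\pi/S$, and write
\begin{equation}\label{eq:toy}
1+\cos(\theta-\phi)=\{\cos(\theta-\phi)+\cos(\theta^\circ-\phi^\circ)\}+\{1-\cos(\theta^\circ-\phi^\circ)\}.
\end{equation}
Both brackets are non-negative. If the angles are restricted to multiples of $2\pi/(4S^2)$, the first is produced by $4S$ homophilic communities and the second by $S+1$ heterophilic ones. The block matrix has two negative eigenvalues, which cancel in the graph. We will see that a graph of average degree $\Delta$ cannot resolve angles much below $\Delta^{-1/2}$, so that about $\Delta^{1/4}$ communities are enough. A non-negative-definite block matrix needs about $\Delta^{1/2}$.

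Our results (Theorems~\ref{thm:none}--\ref{thm:round}) describe the reach of this effect. If no negative eigenvalues are hidden, about $\Delta^{(d-1)/2}$ communities suffice for every GRDPG, and the exponent cannot be lowered in any signature. If they may be hidden, logarithmically many communities suffice for every GRDPG with $p=1$, and this fails for every other signature with $d\geq3$. For the example above, we find the exact exponent for each number of hidden eigenvalues.

Earlier work concerns exact factorisation of a given edge probability matrix. \citet{jin} gives conditions under which a matrix of rank $d$, possibly indefinite, comes from a degree-corrected mixed membership model with exactly $d$ communities. \citet{cammarata} define the number of communities as the least $K$ compatible with the matrix. \citet{kokol} show that, normalisation aside, this number is within a factor of two of the non-negative rank, and is unbounded already in rank three. Non-negative rank is in turn equivalent to the extension complexity of polytopes \citep{yannakakis}; see \citet{kwan} for fixed dimension. We use two ideas from that literature: the folding construction of \citet{btn}, written as a factorisation by \citet{fiorini}, and the counting method of \citet{rothvoss}.

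To our knowledge, neither the cost of restricting the signature of $\bB$ as $K$ grows nor the statistical question has been studied. The latter does not reduce to approximating a matrix, because the positions are unobserved and the block model is free to use different ones. Approximating the latent space by a polytope \citep{bronshtein}, finely enough to leave all edges unchanged, gives a bound polynomial in $n$, whereas ours is polynomial in $\Delta$. The closest statistical precedent is the approximation of Gaussian mixtures by finite mixtures \citep{ghosal,ma}, from which we borrow moment matching.

Section~\ref{sec:models} defines the models and Section~\ref{sec:results} states the results. Section~\ref{sec:implications} considers what they mean for estimation, and Section~\ref{sec:conclusion} closes. The proofs are in the Appendix.

\section{The two models, and the number of communities}\label{sec:models}
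Fix $p\geq1$ and $q\geq0$ with $d=p+q\geq3$, and put $m=d-2$. Write $\ip xy=x^\top\bI_{p,q}y$, where the diagonal matrix $\bI_{p,q}=\diag(1,\bJ)$ has $p$ entries $+1$ and then $q$ entries $-1$. A graph on $n$ nodes is identified with its symmetric, hollow adjacency matrix $\bA$.

\begin{definition}[Generalised random dot product graph]
Let $F$ be a distribution whose support $\cX$ spans $\R^d$ and satisfies $\ip xy\in[0,1]$ for all $x,y\in\cX$. Draw $\xi_1,\ldots,\xi_n$ independently from $F$ and then, independently for $i<j$, let $\bA_{ij}\sim\mathrm{Bernoulli}(\rho\ip{\xi_i}{\xi_j})$, where $\rho=\rho_n$ is a sparsity factor. The distribution of $\bA$ is denoted by $G_n(F)$.
\end{definition}
These conditions make $\cX$ compact.

\begin{definition}[Mixed membership stochastic block model]
Let $\bB\in[0,1]^{K\times K}$ be symmetric, and let $\pi_1,\ldots,\pi_n$ be probability vectors in $\R^K$ with any joint distribution. Given these, let $\bA_{ij}\sim\mathrm{Bernoulli}(\pi_i^\top\bB\pi_j)$, independently for $i<j$. The set of resulting distributions of $\bA$, as $\bB$ ranges over matrices with at most $q+h$ negative eigenvalues, is denoted by $\mathcal M_n(K,h)$.
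\end{definition}

\begin{definition}[Number of communities]\label{def:K}
For $h\in\{0,1,\ldots,\infty\}$, let $K_n(F,h)$ be the least $K$ for which some member of $\mathcal M_n(K,h)$ is within total variation distance $1/2$ of $G_n(F)$.
\end{definition}

\subsection{Special cases}
Suppose the latent positions lie in the convex hull of points $\mathrm v_1,\ldots,\mathrm v_K$ whose inner products are in $[0,1]$. Taking $\bB_{kl}=\rho\ip{\mathrm v_k}{\mathrm v_l}$, and barycentric coordinates as memberships, gives a model with $h=0$. This is the kind of model obtained by fitting a polytope to the spectral embedding. When $q=0$, the condition $h=0$ says that $\bB$ is non-negative-definite.

\subsection{Identifiability}
The matrix $\bP=(\pi_i^\top\bB\pi_j)$ never has more negative eigenvalues than $\bB$. It has equally many if each community has a pure member, which is the usual identifiability assumption \citep{mao}, because $\bB$ is then a principal submatrix of $\bP$. Otherwise it may have fewer, as in \eqref{eq:toy}. The parameter $h$ limits this hidden heterophily.

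\section{Asymptotics}\label{sec:results}
We work in the sparse regime of \citet{rctp}. The distribution $F$ is fixed, $\rho\to0$, and $\Delta=n\rho$, which is proportional to the average degree, satisfies $\Delta\geq\log^{c_0}n$. Here $c_0>4$ is a universal constant, large enough for their uniform consistency theorem to apply. Lower bounds are stated in terms of
\[\Delta_*=\min\{\Delta,\,n^{1/(200d)}\}.\]
All statements are for sufficiently large $n$. The positive constants $c,C$ may depend on $F$ and, in Theorem~\ref{thm:round}(a), on $h$.

The value $1/2$ in Definition~\ref{def:K} is immaterial. Every upper bound below is achieved with independent, identically distributed memberships and a total variation distance tending to zero. Every lower bound holds with $1/2$ replaced by any constant less than one.

\subsection{Results without hidden heterophily}
\begin{theorem}[Number of communities when $h=0$]\label{thm:none}\leavevmode
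\begin{enumerate}
\item[(a)] For every $F$, we have $K_n(F,0)\leq C\Delta^{(d-1)/2}\log^{2d}n$.
\item[(b)] In every signature there is an $F$ with $K_n(F,0)\geq\Delta_*^{(d-1)/2}\log^{-C}n$.
\end{enumerate}
\end{theorem}
Part (a) needs no smoothness of $F$, and edge probabilities are allowed to vanish.

\subsection{Results with hidden heterophily}
\begin{theorem}[Dichotomy of signatures]\label{thm:dichotomy}\leavevmode
\begin{enumerate}
\item[(a)] If $p=1$, then $K_n(F,\infty)\leq2q\lceil\log_2n\rceil+3$ for every $F$. The block matrix can be taken to be a multiple of the adjacency matrix of a matching.
\item[(b)] If $p\geq2$, there is an $F$ such that, simultaneously for all $h\in\{0,1,\ldots,\infty\}$,
\[K_n(F,h)\geq\max\left\{\frac{\Delta_*^{(d-1)/2}}{h+1},\ \Delta_*^{(d-1)/4}\right\}\log^{-C}n.\]
\end{enumerate}
\end{theorem}

To measure the effect of each hidden eigenvalue, we extend the example of the introduction to any signature. Let $F_\circ$ be the distribution of $\frac12(1,\omega)$, where the unit vector $\omega=(\omega_0,\ldots,\omega_m)$ is given by
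\begin{equation}\label{eq:angles}
\omega_0=\prod_{l=1}^m\cos\theta_l,\qquad\omega_k=\sin\theta_k\prod_{l=k+1}^m\cos\theta_l\quad(1\leq k\leq m),
\end{equation}
and $\theta_1,\ldots,\theta_m$ are independent and uniform on $[0,2\pi)$.

\begin{theorem}[The effect of each hidden eigenvalue]\label{thm:round}
In every signature, the following hold.
\begin{enumerate}
\item[(a)] Fix $h<\infty$ and put $\kappa=\min\{h+1,\lfloor(m+h+1)/2\rfloor\}$. Then
\[K_n(F_\circ,h)\geq c\,(\Delta_*/\log^2n)^{m/(2\kappa)}.\]
If one of $m,\kappa$ divides the other, then $K_n(F_\circ,h)\leq C(\Delta\log n)^{m/(2\kappa)}$.
\item[(b)] We have $c\log\Delta\leq K_n(F_\circ,\infty)\leq C\log\Delta$.
\end{enumerate}
\end{theorem}
For $d=3$ the divisibility condition always holds, and the exponent is $1/(2\lfloor h/2\rfloor+2)$. One hidden eigenvalue leaves the exponent unchanged, and two halve it. For even $d\geq4$, one is enough to halve it.

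\begin{remark}[Proof overview]
For the upper bounds, we either replace $F$ by a simpler distribution which the edges of a single node cannot distinguish from it, or factorise the inner product by folding, or both. In Theorem~\ref{thm:none}(a) only the part of $F$ near the boundary of its convex hull is replaced, and the main step is to bound the size of that boundary in a metric of Hellinger type.

The lower bounds come from one test. Half of the nodes are embedded and used to sort the other half into classes. Under any block model, the edge densities between the classes factorise approximately through $\bB$, however the classes were formed. If the GRDPG also has this property, there is a polytope of dimension at most $d+h$, with about $K$ facets, whose projection nearly contains the latent positions and has nearly non-negative inner products with them. We then count either its faces or the number of such polytopes.
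\end{remark}

\subsection{Discussion}
For $p\geq2$, Theorems~\ref{thm:none}(a) and~\ref{thm:dichotomy}(b) determine the worst case, up to logarithmic factors, whenever $h$ is at most polylogarithmic and $\Delta=\Delta_*$. For unrestricted $h$ they only place the exponent between $(d-1)/4$ and $(d-1)/2$. The square-root savings found by \citet{kwan} for random polytopes suggest the lower value, but we have not proved this. Nor have we determined the exponent in Theorem~\ref{thm:round}(a) without the divisibility condition, or sharp exponents when $\Delta$ is a large power of $n$. The constant $200$ has not been optimised.

\section{Implications for block model estimation}\label{sec:implications}
The evidence that a curved embedding gives against mixed membership depends on the signature. When $p=1$, it cannot exclude a block model with $O(\log n)$ communities, and neither can any other feature of the graph. In the model of Theorem~\ref{thm:dichotomy}(a), each active community connects only to its designated opposite. When $p\geq2$, a single graph can be enough to reject every block model with fewer than polynomially many communities. In this sense the GRDPG does add something to mixed membership, and it does so precisely when there are at least two positive dimensions.

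\citet{rctp} propose fitting an enclosing polytope when there are more communities than dimensions. Theorem~\ref{thm:none} gives the number of vertices which such a description may need. Theorem~\ref{thm:round} shows that this can be exponentially larger than the smallest adequate number of communities. For $F_\circ$ with $q=0$, the number of negative eigenvalues in a smallest adequate block matrix tends to infinity, although the edge probability matrix has none. Assuming pure members therefore restricts which graphs a given number of communities can describe.

\section{Conclusion}\label{sec:conclusion}
A sparse GRDPG can always be imitated by a mixed membership model whose size depends polynomially on the average degree and only polylogarithmically on the number of nodes. Logarithmic size is always possible when there is one positive dimension, and in no other signature of dimension at least three. In general, achieving it requires heterophily between communities which spectral embedding does not reveal.

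\appendix
\section{Proof of the upper bounds}
\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Two observations are used repeatedly.

First, let $F,F'$ be supported on a set $\cC$ whose inner products are in $[0,1]$. Given $y_1,\ldots,y_{n-1}\in\cC$, let $P_x$ be the product of the distributions $\mathrm{Bernoulli}(\rho\ip x{y_j})$. Changing the distribution of one node at a time, conditionally on the positions of the others, gives
\begin{equation}\label{eq:replace}
\mathrm{TV}\{G_n(F),G_n(F')\}\leq n\sup_{y_1,\ldots,y_{n-1}\in\cC}\Bigl\|\int P_x\,d(F-F')(x)\Bigr\|_1.
\end{equation}

Second, call $g(x,y)=a(x)^\top\bB_0a(y)$ a \emph{factorisation of size $K$} if $a(x)\in\R^K$ and the symmetric matrix $\bB_0$ have non-negative entries. Factorisations of several kernels combine block-diagonally into one of their sum, so sizes add, as do numbers of negative eigenvalues. Suppose $\|a(x)\|_1$ and the entries of $\bB_0$ are bounded by a constant $C_1$. Then, once $\rho\leq C_1^{-3}$, the kernel $\rho g$ is that of a block model with $K+1$ communities: take $\pi=(a/C_1,\,1-\|a\|_1/C_1)$ and $\bB=\rho C_1^2\bB_0\oplus0$. All factorisations below satisfy such a bound, uniformly in $n$.

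\subsection{Proof of Theorem~\ref{thm:none}(a)}
For a convex body $\cC\subset\R^d$, define
\[\varrho(x,y)=\sup\bigl\{|\ell(x)^{1/2}-\ell(y)^{1/2}|:\ \ell:\cC\to[0,1]\text{ affine}\bigr\}.\]
This is a version of the metric of \citet{dubiner}. Packings of the whole body in such a metric were bounded by \citet{dai}. We need a bound for the boundary.

\begin{lemma}\label{lem:net}
For $0<r<1$ there is a set $\cN\subset\partial\cC$ of at most $Cr^{-(d-1)}\log^d(2/r)$ points such that every point of $\cC\setminus\conv\cN$ is within $\varrho$-distance $Cr$ of $\cN$. Here $C$ depends only on $d$.
\end{lemma}
\begin{proof}
The statement is affine invariant. By John's theorem, assume that $\cC$ contains the unit ball and lies in the concentric ball of radius $d$. Every affine $\ell:\cC\to[0,1]$ is then $1$-Lipschitz, so $\varrho(x,y)\leq|x-y|^{1/2}$.

We use the existence of self-concordant barriers \citep[Chapter~2]{nn}, in the following form. The interior of any convex body $\mathcal D\subset\R^d$ carries a smooth convex function $\Phi$ such that, at each interior point $x$, the ellipsoid $\{x+z:z^\top\nabla^2\Phi(x)z\leq1\}$ lies in $\mathcal D$, and $\nabla\Phi(x)^\top(y-x)\leq Cd$ for all $y\in\mathcal D$.

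Let $\Phi_w$ be this function for the closed $w$-neighbourhood of $\cC$, on which $\ell+w\geq0$. For $x\in\cC$, the two properties give
\[\nabla^2\Phi_w(x)\succeq\frac{\nabla\ell\,\nabla\ell^\top}{\{\ell(x)+w\}^2},\qquad|\nabla\Phi_w(x)|\leq C/w.\]
Let $w_0$ be the largest power of two not exceeding $r^2/4$, and put $\Psi=\sum w\Phi_w$, summing over $w=1,1/2,\ldots,w_0$. Then $|\nabla\Psi|\leq C\log(2/r)$ on $\cC$. Keeping only a term with $w\leq\ell(x)+w_0\leq2w$ shows that
\[\nabla^2\Psi(x)\succeq\frac{\nabla\ell\,\nabla\ell^\top}{9\{\ell(x)+w_0\}}.\]
Integrate along the segment from $y$ to $x$. With $a=\ell(x)+w_0$ and $b=\ell(y)+w_0$,
\[\{\nabla\Psi(x)-\nabla\Psi(y)\}^\top(x-y)\geq\tfrac19(a-b)\log(a/b)\geq\tfrac49(a^{1/2}-b^{1/2})^2.\]
Since $w_0^{1/2}\leq r/2$, the left side is at least $r^2/9$ whenever $\varrho(x,y)\geq r$.

Let $\cN\subset\partial\cC$ be $r$-separated in $\varrho$. Following the parametrisation of \citet{minty}, attach to each $x\in\cN$ the segment $\{x+\nabla\Psi(x)+t\nu_x:0\leq t\leq1\}$, where $\nu_x$ is an outer unit normal. If $z,z'$ lie on the segments of distinct points $x,y$, then
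\[(z-z')^\top(x-y)\geq|x-y|^2+r^2/9\geq\tfrac23r|x-y|.\]
The open $r/3$-neighbourhoods of the segments are therefore disjoint. Each has volume at least $cr^{d-1}$, and all lie in a ball of radius $C\log(2/r)$. This bounds the size of $\cN$.

Take $\cN$ maximal, so that every boundary point is within $\varrho$-distance $r$ of it. If $x\in\cC\setminus\conv\cN$, there is an affine $\ell$ mapping $\cC$ onto $[0,1]$ with $\ell(x)<\min_{\cN}\ell$. As $\ell$ vanishes at a boundary point, this minimum is at most $r^2$. Since $|\nabla\ell|\geq1/(2d)$, the point $x$ is within Euclidean distance $2dr^2$ of $\partial\cC$, and so within $\varrho$-distance $Cr$ of $\cN$.
\end{proof}

Apply the lemma to $\cC=\conv(\cX\cup\{0\})$ with $r=c\Delta^{-1/2}$. Partition $\cC\setminus\conv\cN$ into Borel cells, one for each $x_0\in\cN$, lying within $\varrho$-distance $Cr$ of $x_0$. Put $k=\lceil\log n\rceil$. By Carath\'eodory's theorem, the restriction of $F$ to a cell has the same moments of degree at most $k$ as a measure on at most $(k+1)^d$ points of the closure of that cell. Make this replacement in every cell to obtain $F'$.

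The distribution $F'$ is supported on the convex hull of $\cN$ and the new points. These all lie in $\cC$, and number at most $C\Delta^{(d-1)/2}\log^{2d}n$. So $G_n(F')$ is a block model of that size with $h=0$.

It remains to bound \eqref{eq:replace}. For $x$ in the closure of the cell of $x_0$, put $\alpha_j(x)=\rho\ip x{y_j}$ and $\beta_j=\alpha_j(x_0)+\rho r^2\leq1/2$. The definition of $\varrho$ gives $|\alpha_j(x)-\beta_j|\leq Cr(\rho\beta_j)^{1/2}$. Thus the affine functions $t_j(x)=\{\alpha_j(x)-\beta_j\}/\{\beta_j(1-\beta_j)\}^{1/2}$ satisfy $\sum_jt_j(x)^2\leq C\Delta r^2\leq1$, if $c$ is small.

The density of $P_x$ with respect to the product of the distributions $\mathrm{Bernoulli}(\beta_j)$ is $\prod_j\{1+t_j(x)\chi_j\}$, where the $\chi_j$ are the standardised coordinates. Expand this product. The terms of order at most $k$ are polynomials in $x$ of degree at most $k$, so their integrals are unchanged by the replacement. By orthogonality, the remaining terms have total squared $L^2$ norm at most $\sum_{l>k}1/l!\leq1/k!$. Summing over the cells, whose masses total at most one, bounds \eqref{eq:replace} by $2n/\sqrt{k!}\to0$. \qed

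\subsection{Proof of Theorem~\ref{thm:dichotomy}(a)}\label{app:fold}
Write $x=(t,v)\in\R\times\R^q$, so that $|t|\geq|v|$ on $\cX$. If two points of $\cX$ had first coordinates of opposite signs, non-negativity of their inner product would make one a negative multiple of the other. Both would then be orthogonal to $\cX$, which is impossible as $\cX$ spans. After a global change of sign, we therefore have $t\geq|v|$.

We now follow \citet{btn}. Put $t_k=|(v_1,\ldots,v_k)|$, with $t_0=0$, and $u_k=(v_k,t_{k-1})\in\R^2$. With primes referring to a second point,
\[\ip x{x'}=\tfrac12\{(t+t_q)(t'-t_q')+(t-t_q)(t'+t_q')\}+\sum_{k=1}^q\bigl(|u_k||u_k'|-u_k^\top u_k'\bigr).\]
Each $u_k$ has polar angle in $[0,\pi]$. Suppose $u,u'$ have angles in $[0,\alpha]$, and fold this sector along its bisector onto $[0,\alpha/2]$, obtaining $\tilde u,\tilde u'$. If $e$ is a unit normal to the bisector, then
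\[\tilde u^\top\tilde u'-u^\top u'=2(e^\top u)_+(e^\top u')_-+2(e^\top u)_-(e^\top u')_+,\qquad|e^\top u|\leq\alpha|u|/2.\]
Fold each $u_k$ a total of $L$ times and telescope. This gives
\[\ip x{x'}=\sum_{l=1}^{qL+1}\{a_l(x)b_l(x')+b_l(x)a_l(x')\}+O(4^{-L}),\]
where $a_l,b_l\geq0$. We have $\sum_l(a_l+b_l)\leq C$, because the angles decrease geometrically. The sum defines a block model of the stated form with $2qL+3$ communities. With $L=\lceil\log_2n\rceil$, coupling the two graphs edge by edge bounds their total variation distance by $Cn^2\rho4^{-L}\leq C\rho\to0$. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:round}}
\begin{lemma}\label{lem:grid}
Let $F_M$ be defined like $F_\circ$, with each angle uniform on the multiples of $2\pi/M$. If $M\geq4(\Delta\log n)^{1/2}$, then $\mathrm{TV}\{G_n(F_\circ),G_n(F_M)\}\to0$.
\end{lemma}
\begin{proof}
In \eqref{eq:replace}, replace one angle $\theta$ at a time. Each edge probability, and its complement, has the form $a+b\cos(\theta-\theta_0)$ with $0\leq b\leq a$ and $b\leq\rho/4$. For real $\theta,s$ we have $|1+\cos(\theta+is)|=\cosh s+\cos\theta$. Adding $is$ to $\theta$ therefore increases the modulus of such a function by at most $b(\cosh s-1)$.

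Hence the vector-valued trigonometric polynomial $\theta\mapsto P_\theta$ satisfies $\|P_{\theta\pm is}\|_1\leq\exp(\Delta s^2)$ for $0\leq s\leq1$. Shifting the contour, its $k$th Fourier coefficient has norm at most $\exp(\Delta s^2-|k|s)$. The grid average differs from the integral by the sum of the coefficients at non-zero multiples of $M$. For $s=(\log n/\Delta)^{1/2}$, this is $O(n^{-3})$.
\end{proof}

It remains to factorise $1+\omega^\top\bJ\omega'$ exactly on the grid. We always take $M$ divisible by four. Write $\bJ=\diag(J_0,\ldots,J_m)$ and $t_k=|(\omega_0,\ldots,\omega_k)|$. The kernel equals $g_1+\cdots+g_m$, where
\[g_1=t_1t_1'+J_0\omega_0\omega_0'+J_1\omega_1\omega_1',\qquad g_k=t_kt_k'-t_{k-1}t_{k-1}'+J_k\omega_k\omega_k'\quad(k\geq2).\]
A run of $s$ consecutive terms sums to
\begin{equation}\label{eq:run}
|u||u'|+u^\top\bJ'u',
\end{equation}
where $u\in\R^{s+1}$ and $\bJ'$ is diagonal with entries $\pm1$. By \eqref{eq:angles}, the direction of $u$ is determined by $s$ angles and a sign. When $s=1$, its polar angle is a multiple of $2\pi/M$.

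\paragraph{The case where $\kappa$ divides $m$.}
Use $\kappa$ runs of length $s=m/\kappa$. For each run, take the at most $2M^s$ possible unit directions $e$ as communities, with matrix entries $1+e^\top\bJ'e'$. Give $u$ weight $|u|$ on its own direction. The matrices $\bJ'$ have $q+\kappa-1\leq q+h$ negative entries in all, which bounds the number of negative eigenvalues. Lemma~\ref{lem:grid} gives the result.

\paragraph{The case $\kappa=mL$, with $L\geq2$.}
Use runs of length one, and take $M=4S^L$ with $S=\lceil(\Delta\log n)^{1/(2L)}\rceil$. Let $\Gamma_l$ be the dihedral group whose mirrors lie at the multiples of $\alpha_l=\pi/(2S^l)$. Let $u^{(l)}$ be the point of the $\Gamma_l$-orbit of $u$ with angle in $[0,\alpha_l]$, and put $f_l=u^{(l)\top}u'^{(l)}$. Then \eqref{eq:run} equals
\[(f_1+u^\top\bJ'u')+\sum_{l=2}^{L-1}(f_l-f_{l-1})+(|u||u'|-f_{L-1}).\]
Each bracket is non-negative, because $f_l=\max_{\gamma\in\Gamma_l}u^\top\gamma u'$, the groups increase with $l$, and $-\bJ'\in\Gamma_1$.

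The map $u\mapsto u^{(l)}$ is linear between consecutive mirrors. So the first bracket factorises with the $4S$ unit vectors along the mirrors of $\Gamma_1$ as communities: write $u$ as a non-negative combination of the two adjacent ones. In the same way, $f_l-f_{l-1}$ is a function of $u^{(l-1)}$ and $u'^{(l-1)}$, and factorises using the $S+1$ mirror directions of $\Gamma_l$ in $[0,\alpha_{l-1}]$. In the last bracket, $u^{(L-1)}$ has only $S+1$ possible directions.

The total size is $O(S)$. The matrix of the first bracket has no more negative eigenvalues than $\bJ'$, and each of the others has at most two. Over all runs, the number is at most
\[q+m-1+2m(L-1)=q+2\kappa-m-1\leq q+h.\]

\paragraph{The case $h=\infty$.}
Use runs of length one, and let $M$ be the least power of two allowed by Lemma~\ref{lem:grid}. Let $\bar u$ be the coordinatewise absolute value of $u$. The kernel $\bar u^\top\bar u'+u^\top\bJ'u'$ has a factorisation of size four, through the positive and negative parts of the coordinates. To the rest of \eqref{eq:run}, namely $|u||u'|-\bar u^\top\bar u'$, apply the folds of Section~\ref{app:fold} until the sector has angle $2\pi/M$. Only two directions then remain, so the remainder has an exact factorisation of size two. The total size is $O(\log M)=O(\log\Delta)$. \qed

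\section{Proof of the lower bounds}
\subsection{Preliminaries}
Put
\[r=\Delta_*^{-1/2}\log n,\qquad R=n^{1/200},\qquad\eta=n^{-1/6},\qquad\tau=n^{-1/20}.\]
Then $r\to0$, $r^{-d}\leq R^{1/2}$ and $\tau=o(r^4)$. Fix $\varepsilon>0$. Throughout, we suppose that a member of $\mathcal M_n(K,h)$, with block matrix $\bB$, is within total variation distance $1-\varepsilon$ of $G_n(F)$. We may assume $h\leq K$. We may also assume $K+d\leq R$, since otherwise all the claimed bounds hold.

\begin{lemma}[Coarse-graining]\label{lem:coarse}
Let $\mathcal E$ be a family of at most $n$ Borel sets, each of $F$-measure at least $n^{-1/8}$. For large $n$, there are at most $R$ sets $\cX_a\subset\cX$ of diameter at most $r$, points $x_a\in\conv\cX_a$, and probability vectors $\bar\pi_a$, such that every member of $\mathcal E$ meets some $\cX_a$, and
\begin{equation}\label{eq:coarse}
\bigl|\ip{x_a}{x_b}-\rho^{-1}\bar\pi_a^\top\bB\bar\pi_b\bigr|\leq\eta\quad\text{for all }a,b.
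\end{equation}
\end{lemma}
\begin{proof}
Split the nodes into fixed halves $V_1,V_2$. Let $\hat X_j$, $j\in V_1$, be the adjacency spectral embedding into $\R^d$ of the graph on $V_1$, and put $\hat\xi_j=\rho^{-1/2}\hat X_j$. For $i\in V_2$, define
\[Y_i=(\rho|V_1|)^{-1}\sum_{j\in V_1}\bA_{ij}\hat\xi_j.\]
Tile $\R^d$ with cubes of side $cr$, and sort $V_2$ into classes according to the cube containing $Y_i$. Keep the classes with at least $n^{3/4}$ members. Let $n_a$ be their sizes, and let $e_{ab}$ be the sum of $\bA_{ij}$ over $i$ in class $a$ and $j$ in class $b$. Note that $\rho n_an_b\geq n^{1/2}\log n$.

Under either model, the edges within $V_2$ are independent of the classes, given the latent variables. Let $\mu_{ab}$ be the conditional mean of $e_{ab}$. By Bernstein's inequality, with probability tending to one,
\begin{equation}\label{eq:bern}
|e_{ab}-\mu_{ab}|\leq C\{(\mu_{ab}\log n)^{1/2}+\log n\}\quad\text{for all }a,b.
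\end{equation}

\emph{Under the GRDPG.} We use the uniform consistency theorem of \citet[Section~3]{rctp}, with their bound on the aligning transformation. These give, with probability tending to one, a matrix $\bQ$ with $\|\bQ\|,\|\bQ^{-1}\|\leq C$ and $\max_j|\bQ\hat\xi_j-\xi_j|=o(1)$.

Given the positions and the graph on $V_1$, the mean of $Y_i$ is $\bL\xi_i$, where $\bL=|V_1|^{-1}\sum_j\hat\xi_j\xi_j^\top\bI_{p,q}$. The matrix $\bQ\bL$ converges in probability to $\mathrm E(\xi\xi^\top)\bI_{p,q}$, which is invertible. Using Bernstein's inequality again, with probability tending to one,
\[\|\bL\|,\|\bL^{-1}\|\leq C,\qquad\max_i|Y_i-\bL\xi_i|\leq C(\log n/\Delta)^{1/2}=o(r).\]
On this event there are at most $Cr^{-d}\leq R$ non-empty classes. If $c$ is small, the set $\cX_a$ of true positions in class $a$ has diameter at most $r$. With probability tending to one, each member of $\mathcal E$ contains the positions of at least $n^{7/8}/4$ nodes of $V_2$, and so meets a class which is kept. Finally, if $x_a$ is the mean position in class $a$, then \eqref{eq:bern} gives
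\begin{equation}\label{eq:geo}
|e_{ab}/(\rho n_an_b)-\ip{x_a}{x_b}|\leq Cn^{-1/4}\leq\eta/2.
\end{equation}

\emph{Under the block model.} Suppose that \eqref{eq:bern} holds and that $e_{ab}\leq2\rho n_an_b$ for all $a,b$. Then $\mu_{ab}\leq3\rho n_an_b$. Let $\bar\pi_a$ be the mean membership vector in class $a$. The quantity $n_an_b\bar\pi_a^\top\bB\bar\pi_b$ equals $\mu_{ab}$ if $a\neq b$, and $\mu_{aa}+t_a$ if $a=b$, where $t_a$ is the trace of $\bP$ restricted to class $a$.

This submatrix has rank at most $K$ and entries in $[0,1]$. So $t_a^2\leq K(t_a+\mu_{aa})$, and hence $t_a\leq K+(K\mu_{aa})^{1/2}$. Therefore
\begin{equation}\label{eq:block}
|e_{ab}/(\rho n_an_b)-\rho^{-1}\bar\pi_a^\top\bB\bar\pi_b|\leq CR^{1/2}n^{-1/4}\leq\eta/2.
\end{equation}

Consider the event that either some $e_{ab}$ exceeds $2\rho n_an_b$, or \eqref{eq:block} holds with the bound $\eta/2$ for some probability vectors. This event is determined by the graph. It has probability $1-o(1)$ under the block model, uniformly over such models, and hence probability at least $\varepsilon-o(1)$ under the GRDPG. It therefore occurs together with the events described for the GRDPG. There, \eqref{eq:geo} excludes the first alternative, and \eqref{eq:coarse} follows.
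\end{proof}

Put $\delta=n^{-1/14}$, and let $\mathcal Z(n,K,h)$ be the family of polytopes
\begin{equation}\label{eq:Z}
Z=\bT\mathcal W,\qquad\mathcal W=\{w\in[-1,1]^{d+h}:\ \bTheta w\geq-\delta\text{ entrywise}\},
\end{equation}
where the entries of $\bT\in\R^{d\times(d+h)}$ and $\bTheta\in\R^{K\times(d+h)}$ are of the form $ln^{-1/2}$, for integers $l\in(-n/2,n/2]$. This family does not depend on $F$. It has at most $n^{(K+d)(d+h)}$ members, all containing the origin.

\begin{lemma}[From block matrices to polytopes]\label{lem:lift}
For the points of Lemma~\ref{lem:coarse}, there is a $Z\in\mathcal Z(n,K,h)$ such that $\dist(x_a,Z)\leq\tau$ and $\ip{x_a}z\geq-\tau$, for all $a$ and all $z\in Z$.
\end{lemma}
\begin{proof}
Put $s_k=\max_a\bar\pi_{ak}$. Replace $\bar\pi_{ak}$ by $\bar\pi_{ak}/s_k$, with $0/0=0$, and $\bB_{kl}$ by $s_ks_l\bB_{kl}/\rho$. This creates no negative eigenvalues. Now $\bar\pi_a\in[0,1]^K$, and \eqref{eq:coarse} holds without the factor $\rho^{-1}$. It follows that the entries of $\bB$ lie in $[0,2]$.

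By spectral decomposition, $\bB=\bG_+\bG_+^\top-\bG_-\bG_-^\top$, where $\|\bG_\pm\|^2\leq2R$ and $\bG_-$ has at most $q+h$ columns. Let $\bPi$ have rows $\bar\pi_a$. Let $\bX=[\bX_+\,|\,\bX_-]$ have rows $x_a$, split into $p$ and $q$ columns. With $\bU=\bPi\bG_+$ and $\bV=\bPi\bG_-$, inequality \eqref{eq:coarse} gives
\[\|\bU\bU^\top+\bX_-\bX_-^\top-\bV\bV^\top-\bX_+\bX_+^\top\|\leq R\eta.\]
Let $\bH$ be the orthogonal projection onto the column space of $[\bV\,|\,\bX_+]$, which has dimension at most $d+h$. Multiplying on both sides by $\bI-\bH$ shows that $(\bI-\bH)\bU$ and $(\bI-\bH)\bX_-$ have norm at most $(R\eta)^{1/2}$. Since $\bPi\bB=\bU\bG_+^\top-\bV\bG_-^\top$, the rows of $\bH[\bX\,|\,\bPi\bB]$ are within $2R\eta^{1/2}\leq\delta/2$ of the vectors $(x_a,\bB\bar\pi_a)$.

Among these rows, choose a basis of their span with maximal volume, as in \citet{rothvoss}. By Cramer's rule, every row is a combination of the chosen ones with coefficients in $[-1,1]$. Round the chosen rows to multiples of $n^{-1/2}$, and add zero vectors if needed, to form the $d+h$ columns of $\bT$ stacked above $\bTheta$. The entries are $O(R)$, so they are allowed in \eqref{eq:Z}.

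Rounding changes any such combination by at most $R^{3/2}n^{-1/2}\leq\delta/2$. So each $(x_a,\bB\bar\pi_a)$ is within $\delta$ of $(\bT w,\bTheta w)$ for some $w$ in the cube. This $w$ lies in $\mathcal W$ because $\bB\bar\pi_a\geq0$, which proves the first claim.

Each non-zero column is within $\delta$ of some $(x_b,\bB\bar\pi_b)$. By \eqref{eq:coarse}, every $w\in\mathcal W$ therefore satisfies
\[\ip{x_a}{\bT w}\geq\bar\pi_a^\top\bTheta w-R(\eta+CR^{1/2}\delta)\geq-CR^{3/2}\delta\geq-\tau.\qedhere\]
\end{proof}

The next lemma counts the faces of a projection, as in \citet{amenta} and \citet{btn}.

\begin{lemma}\label{lem:ball}
Suppose $\sigma\to0$ and $\tau\leq\sigma^2$. Suppose that, for every unit vector $\omega\in\R^{m+1}$, one of the points $x_a$ has the form $t(1,v)$, with $t\in[1/4,1/2]$ and $v^\top\omega\geq1-\sigma^2$. Then $K\geq c\log(1/\sigma)$. If $h$ is fixed, then $K\geq c\sigma^{-m/\kappa}$, with $\kappa$ as in Theorem~\ref{thm:round}.
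\end{lemma}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:lift}, and let $Z'=\{v:\frac18(1,v)\in Z\}$. The convex hull of the origin and the $x_a$ contains the truncated cone $\{t(1,v):0\leq t\leq1/4,\ |v|\leq1-\sigma^2\}$. This cone lies within distance $\tau$ of the convex set $Z$, so $Z$ contains each of its points at depth at least $\tau$. Hence $Z'$ contains the ball of radius $1-C\sigma^2$.

Conversely, for non-zero $v\in Z'$, take $\omega=-\bJ v/|v|$ in the hypothesis. The inequality $\ip{x_a}z\geq-\tau$ gives $(1-\sigma^2)|v|\leq1+32\tau$. So $Z'$ lies in the ball of radius $1+C\sigma^2$.

The facet hyperplanes of $Z'$ cut caps of angular radius $O(\sigma)$ from the sphere of radius $1+2C\sigma^2$, and these caps cover the sphere. So $Z'$ has at least $c\sigma^{-m}$ facets.

By \eqref{eq:Z}, $Z'$ is an affine image of a hyperplane section of $\mathcal W$. This section has dimension at most $m+h+1$ and at most $K'=K+2(d+h)\leq3K+2d$ facets. The facets of $Z'$ pull back to distinct faces of codimension at most $h+1$. Each of these is an intersection of at most $h+1$ facets, so there are at most $\min\{2^{K'},(K'+1)^{h+1}\}$ of them.

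Finally, by the upper bound theorem \citep{mcmullen}, a polytope of dimension at most $k$ with at most $K'$ facets has at most $C_kK'^{\lfloor k/2\rfloor}$ faces. Take $k=m+h+1$ and compare the three bounds with $c\sigma^{-m}$.
\end{proof}

\subsection{Proof details}
\subsubsection{The lower bounds in Theorem~\ref{thm:round}}
Take an $r$-net of the support of $F_\circ$ with $O(r^{-m})$ points, and let $\mathcal E$ consist of the balls of radius $r$ around them. The map \eqref{eq:angles} is Lipschitz and onto the sphere, so each ball has measure at least $cr^m\geq n^{-1/8}$.

For every unit vector $\omega$, some $\cX_a$ then lies within $3r$ of $\frac12(1,\omega)$. Each point $\frac12(1,v)$ of this set has $|v|=1$, and hence $v^\top\omega\geq1-18r^2$. The same inequality holds for the convex combination $x_a$. Lemma~\ref{lem:ball} applies with $\sigma=5r$ and gives part (a). It also gives part (b), because $1/r\geq\Delta_*^{1/4}$ and $\log\Delta_*\geq c\log\Delta$. \qed

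\subsubsection{Isolated atoms}\label{app:atoms}
The two remaining distributions use the degree of a node to label its direction, so that very close directions can be told apart. For $j\geq j_0$, where $j_0$ is a large constant, put
\[\sigma_j=2^{-j(1+1/m)},\qquad I_j=\Bigl[\frac14+\frac1j,\ \frac14+\frac1j+\frac1{10j^2}\Bigr].\]
Let $\Omega_j$ be a $\sigma_j$-separated set of $N_j$ unit vectors in $\R^{m+1}$, specified below. Each has at most $C2^j$ others within distance $2^{-j}$. Greedy colouring gives labels $t_\omega$, from a set of $C2^j$ equally spaced points of $I_j$, such that directions with equal labels are more than $2^{-j}$ apart.

In both constructions, $F$ has one atom for each $j\geq j_0$ and $\omega\in\Omega_j$. It has first coordinate $t_\omega$ and mass proportional to $j^{-2}/N_j$. The labelling, and the gaps between the intervals $I_j$, place each atom of level $j$ at distance at least $cj^{-2}2^{-j}$ from the rest of $\cX$.

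Given $n$, take the largest $j$ with $cj^{-2}2^{-j}>r$. Then $j\leq C\log n$, and
\begin{equation}\label{eq:level}
\sigma_j^{-m}=2^{j(d-1)}\geq\Delta_*^{(d-1)/2}\log^{-C}n,\qquad\tau=o(\sigma_j^2).
\end{equation}
The atoms of level $j$ have mass at least $n^{-1/8}$. Use them as the family $\mathcal E$. A set $\cX_a$ which contains one of these atoms contains no other point. So each of them is one of the $x_a$.

\subsubsection{Proof of Theorem~\ref{thm:none}(b)}
Let $\Omega_j$ be a maximal $\sigma_j$-separated subset of the unit sphere, and take the atoms $t_\omega(1,\omega)$. They span $\R^d$, and their inner products lie in $[0,1/2]$ in every signature. By maximality, Lemma~\ref{lem:ball} applies with $\sigma=\sigma_j$. When $h=0$ we have $\kappa=1$, and \eqref{eq:level} gives the result. \qed

\subsubsection{Proof of Theorem~\ref{thm:dichotomy}(b)}
Since $p\geq2$, the first basis vector $e_1$ of $\R^{m+1}$ satisfies $\bJ e_1=e_1$. On a fixed great circle through $e_1$, take the point at angle $1/j$ from $e_1$. Let $\Omega_j$ be a maximal $\sigma_j$-separated subset of the cap of radius $1/(10j^2)$ around this point. Then $N_j\geq cj^{-2m}\sigma_j^{-m}$. If $j_0$ is large, distinct directions of levels $j\leq j'$ are at least $\sigma_j$ apart, and all directions are within angle $\pi/8$ of $e_1$.

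With $s_j=(1+\sigma_j^2/4)^{1/2}$, define two candidate atoms for each $\omega\in\Omega_j$:
\[x_\omega=t_\omega(1,s_j\omega),\qquad y_\omega=t_\omega(1,-s_j\bJ\omega).\]
All have norm at most one, and the two types are a constant distance apart. Inner products within a type are positive, because $\omega^\top\bJ\omega'>0$. For distinct directions of levels $j\leq j'$, the inner products across types are positive multiples of
\[1-s_js_{j'}\omega^\top\omega'\geq1-(1+\sigma_j^2/4)(1-\sigma_j^2/2)>0.\]
The only negative inner products are
\begin{equation}\label{eq:conflict}
\ip{x_\omega}{y_\omega}=-t_\omega^2\sigma_j^2/4\leq-\sigma_j^2/64.
\end{equation}
We may therefore choose any subsets $\Omega_j^+\subset\Omega_j$, and use the atom $x_\omega$ if $\omega\in\Omega_j^+$ and $y_\omega$ otherwise. To ensure that the support spans, add the atoms $\frac15(1,0)$ and $\frac15(1,e_k/2)$, $1\leq k\leq m+1$. All inner products remain in $[0,1]$.

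For $Z\in\mathcal Z(n,K,h)$, put $D(n,Z)=\{\omega\in\Omega_j:\dist(x_\omega,Z)\leq n^{-1/20}\}$. Let $n\geq2$, $K$ and $h$ range over all values satisfying
\begin{equation}\label{eq:budget}
n^{(K+d)(d+h)}\leq2^{N_j/4}.
\end{equation}
There are at most $N_j^22^{N_j/4}$ such triples, and at most $2^{N_j/4}$ polytopes for each. So fewer than $2^{N_j}$ sets $D(n,Z)$ arise. Choose $\Omega_j^+$ different from all of them. Doing this for every $j$ fixes $F$, independently of $n$ and $\rho$.

Now take the level $j$ of Section~\ref{app:atoms} and the polytope $Z$ of Lemma~\ref{lem:lift}. If $\omega\in\Omega_j^+$, then $x_\omega$ is one of the $x_a$, so $\dist(x_\omega,Z)\leq\tau$. Otherwise $y_\omega$ is one of the $x_a$, so $\ip{y_\omega}z\geq-\tau$ on $Z$. In that case \eqref{eq:conflict} and \eqref{eq:level} give $\dist(x_\omega,Z)\geq\sigma_j^2/64-\tau>\tau$.

Thus $\Omega_j^+=D(n,Z)$, and \eqref{eq:budget} must fail. By \eqref{eq:level},
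\[(K+d)(d+h)>\frac{N_j}{4\log_2n}\geq\Delta_*^{(d-1)/2}\log^{-C}n.\]
This gives the first term of the maximum. Since we assumed $h\leq K$, it also gives the second. \qed

\end{document}
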